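# SEQUENTIAL CLASSIFICATION INTO CLOSE POPULATIONS: THE SAMPLE SIZE NEEDED FOR PRESCRIBED PMC'S

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population $\Pi_0$ coincides with one of $k$ distinct unknown populations. All $k+1$ are sampled in parallel until $\Pi_0$ can be classified with every probability of misclassification (PMC) at most $\alpha\le\alpha_0<\frac12$. We give a rank rule which meets this requirement for all continuous distributions.

Suppose the populations have parameters $\theta h_1,\dots,\theta h_k$ in a regular parametric family, with the $h$'s fixed and $\theta\to0$. Put $a=\log(1/\alpha)$ and $b=\log\log(1/\theta)$. Uniformly in $\alpha$, the expected number of steps is at most
$$(1+o(1))\,\theta^{-2}\max\{4a/d^2,\ 2(a+b)/V\}.$$
Here $d$ is the distance from the true $h$ to the nearest other one, and $V$ is the sum of squares of the $k+1$ points about their mean.

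When that mean is the origin, the bound is sharp at all but a vanishing fraction of the scales $\log(1/\theta)$, even for rules which know the family. The only further gain is a factor $1-k\alpha/(k-1)$, which random guessing approaches. At those scales, rules based on test supermartingales lose a constant factor when $a$ and $b$ are proportional. For $k=2$ we also find the sharp worst-case constant in terms of Lehmann's discrepancy.

## 1.0 Introduction

Let $\Pi_1,\dots,\Pi_k$ have distinct unknown distributions $F_1,\dots,F_k$, and let the distribution $F_0$ of $\Pi_0$ equal one of them. At each step one observation is taken from each of the $k+1$ populations. We wish to stop and classify $\Pi_0$ so that no PMC exceeds $\alpha$. Hoeffding and Wolfowitz (1958) and Das Gupta and Kinderman (1974) studied when such control of the errors is possible.

Chapter 4 of the source thesis achieves it for two continuous distributions by minimum-U rules. With the statistic of Lehmann (1951), which estimates a discrepancy $\Delta$, the thresholds of those rules fall to the size of $\Delta$ only after order $\Delta^{-2}$ steps. The chapter ends with the rule of Srivastava (1973) for two normal populations at an unknown Mahalanobis distance $D$, which aims at a sample size of order $D^{-2}$. It shows that the argument for this rule fails and states that the claimed result is false. We ask what the correct sample size is, and whether a distribution-free rule must pay more than a normal-theory rule.

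For two normal populations, with $a=\log(1/\alpha)$ and $b=\log\log(1/D)$, the answer as $D\to0$ is
$$(1-2\alpha)\,D^{-2}\max\{4a,\ 3(a+b)\}, \tag{1.1}$$
in the sense made precise in Section 1.5. A rank rule attains it within any factor $1+\eta$. Thus the iterated logarithm costs nothing, to first order, as long as $b\le a/3$. For $k$ populations in a configuration of fixed shape, its cost is governed by the spread of all the populations and not by the nearest competitor. As a result, three equidistant populations can need fewer observations than two.

For fixed distributions and $\alpha\to0$, the rate $a/(\text{information})$ goes back to Wald (1947). Error exponents for sequential classification on finite alphabets were studied by Haghifam, Tan and Khisti (2021) and by Hsu, Li and Wang (2022). For fixed $\alpha$, Farrell (1964) found the iterated logarithm, with its constant, in one-parameter testing. Shin, Ramdas and Rinaldo (2021) and Agrawal and Ramdas (2025) treat wider testing problems. Nonparametric sequential two-sample tests were given by Darling and Robbins (1968), Balsubramani and Ramdas (2016), and Shekhar and Ramdas (2024). We know of no earlier result for classification which gives the joint law (1.1), or a distribution-free rule attaining it.

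Our rule rests on the following observation. To test $F_0=F_j$, we may first hide which member of each pair came from $\Pi_0$ and which from $\Pi_j$. The hidden data can still be compared with the other populations, and so they reveal the scale of the separation. The error probability can then be spent at that scale without affecting the level.

Error spending is due to Lan and DeMets (1983). Weights computed from data independent of the test statistics are used in multiple testing (Westfall, Kropf and Finos, 2004). The counting of scales in our lower bound follows Farrell (1964) and Chen and Li (2015).

The rule is given in Section 1.2 and its expected sample size in Section 1.3. Section 1.4 contains the lower bounds, and Section 1.5 returns to the normal and Lehmann problems.

## 1.1 Preliminaries.

Fix $k\ge2$ and $\alpha_0<\frac12$. Throughout, $0<\alpha\le\alpha_0$ and
$$a=\log(1/\alpha),\qquad \gamma=k\alpha/(k-1).$$
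A rule consists of a stopping time $N$ and a terminal decision, both possibly randomized. It has *level $\alpha$* on a class of distributions if, whenever $F_1,\dots,F_k$ are distinct members of the class and $F_0=F_i$, it terminates with probability one and errs with probability at most $\alpha$. The letter $K$ denotes constants depending only on quantities declared fixed.

We take the $F_l$ to be continuous distribution functions on the line. Nonatomic distributions on $R^p$ are reduced to this case by any one-to-one Borel map into the line. Our rule uses only ranks, so in analysing it we may assume that $H=(k+1)^{-1}\sum_{l=0}^kF_l$ is uniform on $[0,1]$.

Put $G_l=F_l-H$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. Each $G_l$ vanishes at $0$ and $1$ and has Lipschitz constant at most $k$. Hence
$$\sup|G_l|\le K\|G_l\|^{2/3}. \tag{1.2}$$

The letter $f$ will denote an absolutely continuous function on $[0,1]$ with $f'\in L^2$. If $G$ has coefficients $g_\nu$ in the basis $\sqrt2\sin\pi\nu x$, define for $\rho\ge1$
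$$\|G\|_\rho^2=\sum_{\nu\ge1}\frac{\rho\pi^2\nu^2}{\rho+\pi^2\nu^2}\,g_\nu^2=\max_f\Big\{-2\int Gf'-\|f\|^2-\rho^{-1}\|f'\|^2\Big\}. \tag{1.3}$$
The second equality follows by expanding $f$ in cosines. The maximizing $f$ has mean zero and satisfies
$$\|f'\|\le\rho\|G\|,\qquad -\int Gf'=\|f\|^2+\rho^{-1}\|f'\|^2=\|G\|_\rho^2. \tag{1.4}$$
The norm increases with $\rho$, and
$$\frac{\pi^2\rho}{\rho+\pi^2}\|G\|^2\le\|G\|_\rho^2\le\rho\|G\|^2. \tag{1.5}$$
If $G$ is absolutely continuous with $G(0)=G(1)=0$, then $\|G\|_\rho\to\|G'\|$ as $\rho\to\infty$.

Let $X_{lt}$ be the $t$-th observation from $\Pi_l$. After $n$ steps, let $\hat F_l$ be the sample distribution functions and $\hat H$ their average. Then $U_{lt}=\hat H(X_{lt})$ is the pooled rank divided by $(k+1)n$. Let $q(x)$ be the largest observation whose $U$ is at most $x$, with $q(x)=0$ if there is none. The function
$$\hat G_l(x)=(\hat F_l-\hat H)(q(x))$$
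depends only on the ranks.

Put $\varepsilon_n=\max_l\sup|\hat F_l-F_l|$, which is at least $1/(2n)$. We have $|q(x)-x|\le\varepsilon_n+1/n$. This and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) give
$$\sup|\hat G_l-G_l|\le K\varepsilon_n,\qquad \Pr(\varepsilon_n>x)\le2(k+1)e^{-2nx^2}. \tag{1.6}$$

## 1.2 A sequential rule based on ranks.

The data are inspected at stages $m=1,2,\dots$. Stage $m$ uses the first $n_m$ steps and a smoothing parameter $\rho_m$, where
$$n_m=\lceil e^{m/\log(m+2)}\rceil,\qquad \rho_m=(1+a+\log m)^{1/2}.$$
Note that $n_{m+1}/n_m\to1$ and $\log m\sim\log\log n_m$.

Fix $j\in\{1,\dots,k\}$, which we suppress in the notation. With $n=n_m$, $\rho=\rho_m$ and $d_t(f)=f(U_{0t})-f(U_{jt})$, define
$$T_m=\max_f\Big\{\sum_{t\le n}d_t(f)-\tfrac12\sum_{t\le n}d_t(f)^2-\frac n\rho\|f'\|^2\Big\}, \tag{1.7}$$
$$B_m=\frac n2\Big\{\sum_{l\ne0,j}\|\hat G_l\|_\rho^2+\tfrac12\|\hat G_0+\hat G_j\|_\rho^2\Big\}
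=\frac n2\sum_{l=0}^k\|\hat G_l\|_\rho^2-\frac n4\|\hat G_0-\hat G_j\|_\rho^2. \tag{1.8}$$
The statistic $T_m$ compares $\Pi_0$ with $\Pi_j$. It is a regularized discriminant statistic of the kind studied by Harchaoui, Bach and Moulines (2008). The statistic $B_m$ compares all the populations after $\Pi_0$ and $\Pi_j$ have been pooled. Put
$$u_m=\min\{1,\ e^{B_m}/m\},\qquad S_m=1+u_1+\dots+u_m,\qquad w_m=\frac1{S_{m-1}}-\frac1{S_m}.$$
Then
$$\sum_mw_m\le1,\qquad w_m\ge\frac{u_m}{S_m^2}\ge\frac1{m(m+1)^2}. \tag{1.9}$$

The rule is as follows.

(i) Reject $\Pi_j$ at stage $m$ if $T_m+\log w_m\ge a+\rho_m/4$. A rejection is permanent.

(ii) Stop at the first stage by which at least $k-1$ populations have been rejected.

(iii) Classify $\Pi_0$ into the remaining population, or into $\Pi_1$ if none remains.

In this section and the next, $N$ is the number of steps taken by this rule. Let $\mathcal G_j$ be the $\sigma$-field generated by all the unordered pairs $\{X_{0t},X_{jt}\}$ and all the observations from the other populations. Every $B_m$, and hence every $w_m$, is $\mathcal G_j$-measurable.

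**Lemma 1.1.** If $F_0=F_j$, then $E(e^{T_m}\mid\mathcal G_j)\le e^{\rho_m/4}$.

*Proof.* We use the Gaussian mixture method for self-normalized sums (de la Peña, Klass and Lai, 2004). Write $d_t(f)=\langle f',v_t\rangle$, where $v_t$ is the indicator of $[0,U_{0t}]$ minus that of $[0,U_{jt}]$. Then $\|v_t\|\le1$. Given $\mathcal G_j$, each $v_t$ is known up to sign, and the signs are independent and fair.

Put $z=\sum v_t$, $Q=\sum v_t\otimes v_t$ and $\lambda=2n/\rho$. Then $T_m=\frac12\langle z,(Q+\lambda)^{-1}z\rangle$. Let $\xi$ be an independent $N(0,\lambda^{-1}I)$ vector in the span of the $v_t$. The Gaussian integral gives
$$E_\xi\exp\{\langle\xi,z\rangle-\tfrac12\langle\xi,Q\xi\rangle\}=e^{T_m}\det(I+Q/\lambda)^{-1/2}\ge e^{T_m-\rho/4},$$
because $\operatorname{tr}Q\le n$. For fixed $\xi$, the exponential on the left has mean at most one over the signs, since $\cosh y\le e^{y^2/2}$. The lemma follows.

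**Proposition 1.1.** For all continuous distributions, each PMC of the rule is at most $\alpha$.

*Proof.* Suppose $F_0=F_j$. An error requires that $\Pi_j$ be rejected. By Lemma 1.1 and Markov's inequality, the conditional probability given $\mathcal G_j$ of rejecting it at stage $m$ is at most $\alpha w_m$. Summing over $m$ and using (1.9) gives the result.

**Proposition 1.2.** Let $F_1,\dots,F_k$ be distinct, let $F_0=F_i$, and put $\delta=\min_{j\ne0,i}\|G_0-G_j\|>0$. There is a constant $K$, depending only on $k$, such that
$$\Pr(N>n)\le Ke^{-n\delta^2/K}\quad\text{whenever}\quad n\delta^2\ge K\{1+a+\log\log(3/\delta)\}.$$
In particular the rule has level $\alpha$, and the moment generating function of $N$ exists near the origin.

*Proof.* We have $\sum d_t(f)=-n_m\int(\hat G_0-\hat G_j)f'$ and $d_t(f)^2\le\|f'\|^2$. Since $\rho_m\ge1$, (1.7) gives
$$T_m\ge\tfrac16\,n_m\|\hat G_0-\hat G_j\|^2.$$
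By (1.9), the threshold $a+\rho_m/4-\log w_m$ is at most $K(1+a+\log m)$.

Let $m$ be the last stage with $n_m\le n$. Then $n_m\ge n/K$ and
$$\log m\le K\{1+\log\log(3/\delta)+\log(n\delta^2)\}.$$
Under the stated condition, with a large enough constant, the threshold is therefore at most $n_m\delta^2/24$. So every wrong population is rejected if $\sup|\hat G_l-G_l|\le\delta/4$ for all $l$. Now apply (1.6).

## 1.3 The asymptotic expected sample size of the rule.

Consider any sequence of problems with $F_0=F_i$. Both the distributions and $\alpha$ may vary along it. Assume that, for a fixed $K_0$,
$$\sigma^2=\sum_{l=0}^k\|G_l\|^2\to0,\qquad \delta\ge\sigma/K_0. \tag{1.10}$$
The second condition is automatic when $k=2$. Fix $R\ge1$, put $b=\log\log(1/\sigma)$, and define
$$\Lambda=\max\Big\{\frac{4a}{\min_{j\ne0,i}\|G_0-G_j\|_R^2},\ \frac{2(a+b)}{\sum_{l=0}^k\|G_l\|_R^2}\Big\}. \tag{1.11}$$

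Fix $\eta>0$, and let $m$ be the first stage with $n_m\ge(1+\eta)\Lambda$. By (1.5) and (1.10),
$$n_m\sim(1+\eta)\Lambda,\qquad n_m\sigma^2\asymp a+b,\qquad \log m=b+o(a+b). \tag{1.12}$$
Also $\rho_m\to\infty$ and $\rho_m=o(a+b)$.

**Lemma 1.2.** For each $j\ne0,i$, with $n=n_m$,
$$T_m\ge\frac n4\|G_0-G_j\|_R^2-o_P(a+b),\qquad T_m+B_m\ge\frac n2\sum_l\|G_l\|_R^2-o_P(a+b).$$

*Proof.* Since $n\sigma^2\to\infty$, (1.6) gives $\varepsilon_n=o_P(\sigma)$. Put $G=G_0-G_j$, and let $f$ be one half of the maximizer in (1.3) for $\|G\|_R$. Then $\sup|f|\le\|f'\|=O(\sigma)$. By (1.4) and (1.6),
$$n^{-1}\sum d_t(f)=\tfrac12\|G\|_R^2+o_P(\sigma^2).$$

Next, $|f(U_{lt})-f(X_{lt})|\le\|f'\|\varepsilon_n^{1/2}$. Integration by parts and (1.2) give $\int f\,dF_l=o(\sigma)$ and $\int f^2dF_l=\|f\|^2+o(\sigma^2)$. Chebyshev's inequality for the independent terms $\{f(X_{0t})-f(X_{jt})\}^2$ then yields
$$(2n)^{-1}\sum d_t(f)^2=\|f\|^2+o_P(\sigma^2).$$
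Eventually $\rho_m\ge R$, and $\|f\|^2+R^{-1}\|f'\|^2=\frac14\|G\|_R^2$ by (1.4). Substituting this $f$ in (1.7) proves the first inequality.

The first form of (1.8) can only decrease when $\rho_m$ is replaced by $R$. By (1.5) and (1.6), replacing each $\hat G_l$ by $G_l$ then changes it by $o_P(n\sigma^2)$. Hence
$$B_m\ge\frac n2\sum_l\|G_l\|_R^2-\frac n4\|G\|_R^2-o_P(a+b).$$
Adding the two bounds completes the proof.

The next lemma says that the earlier stages do not use up too much of the error probability. Its proof is in the Appendix.

**Lemma 1.3.** For each $j$, $\log S_m=o_P(a+b)$.

These two lemmas yield the upper bound.

**Theorem 1.1.** For continuous distributions satisfying (1.10), and for every fixed $R\ge1$,
$$EN\le(1+o(1))\Lambda.$$

*Proof.* Let $j\ne0,i$. By (1.9),
$$T_m+\log w_m\ge\min\{T_m,\ T_m+B_m-\log m\}-2\log S_m.$$
By Lemma 1.2, (1.11) and (1.12), both terms of the minimum are at least
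$$a+\eta(a+b)/K-o_P(a+b).$$
Lemma 1.3 and $\rho_m=o(a+b)$ now show that $\Pi_j$ is rejected by stage $m$ with probability tending to one. Thus $\Pr(N>n_m)\to0$.

By Proposition 1.2 there is a fixed $K$ with $\sum_{n\ge K\Lambda}\Pr(N>n)=O(\sigma^{-2})=o(\Lambda)$. Therefore
$$EN\le n_m+K\Lambda\Pr(N>n_m)+o(\Lambda)=(1+\eta+o(1))\Lambda.$$
Since $\eta$ is arbitrary, the theorem follows.

Now let $\{P_\beta\}$ be a family of nonatomic distributions on $R^p$, indexed by a neighborhood of the origin in a Euclidean space. We call it *regular* if the following hold.

(a) It is differentiable in quadratic mean at $0$, with score $\dot\ell$ and nonsingular information $I$. We write $|h|^2=h'Ih$.

(b) As $\beta,\beta'\to0$, the variable $\log(dP_\beta/dP_{\beta'})$ has, under $P_\beta$, mean $\frac12|\beta-\beta'|^2+o(|\beta|^2+|\beta'|^2)$ and variance $O(|\beta|^2+|\beta'|^2)$.

Fix distinct vectors $h_1,\dots,h_k$, put $h_0=h_i$, and let $F_l=P_{\theta h_l}$. With $\bar h$ the mean of $h_0,\dots,h_k$, define
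$$d^2=\min_{j\ne0,i}|h_j-h_i|^2,\qquad V=\sum_{l=0}^k|h_l-\bar h|^2,$$
$$\Lambda^*=\theta^{-2}\max\Big\{\frac{4a}{d^2},\ \frac{2(a+b)}V\Big\},\qquad b=\log\log\frac1\theta. \tag{1.13}$$

**Corollary 1.1.** Under (a), $EN\le(1+o(1))\Lambda^*$ as $\theta\to0$, uniformly in $\alpha\le\alpha_0$.

*Proof.* Transfer the family to the line, and identify $P_0$ with its distribution function. Condition (a) gives $dP_{\theta h}=(1+\theta h'\dot\ell)\,dP_0+o(\theta)$ in total variation. Hence $G_l/\theta$ converges uniformly to
$$\Psi_l(x)=\int_0^x(h_l-\bar h)'\dot\ell(P_0^{-1}(y))\,dy.$$
We have $\|\Psi_l'\|=|h_l-\bar h|$ and $\|\Psi_0'-\Psi_j'\|=|h_i-h_j|$. So (1.10) holds, with $\sigma\asymp\theta$. Apply Theorem 1.1 and then let $R\to\infty$.

**Remark.** Fix $\eta\in(0,1)$. With probability $(1-\eta)\gamma$, choose a population uniformly at random without sampling. Otherwise run the rule at level $\eta\alpha$. The modified rule has level $(1-\eta)\alpha+\eta\alpha=\alpha$, and its expected sample size is at most $(1-\gamma+\eta+o(1))\Lambda^*$.

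## 1.4 Lower bounds for the expected sample size.

In this section the family is regular and $\bar h=0$. Write $\theta=e^{-s}$, so that $b=\log s$. Let $\mathbb P_\theta$ be the law of the data when $F_l=P_{\theta h_l}$, and let $\mathbb P_*$ be their law when every $F_l=P_0$.

**Lemma 1.4.** For each $\eta\in(0,1)$ there is a $J_0$ with the following property. Let $c\ge0$, and let $\tau$ be a stopping time with $\mathbb P_*(\tau<\infty)\le p\le2e^{-c}$. If $J\ge J_0$, then
$$\mathbb P_\theta\Big(\tau\le(1-\eta)\frac{2(c+\log J)}{V\theta^2}\Big)\le p+\eta$$
for all $s\in[J,2J]$ outside a set of Lebesgue measure at most $J^{1-\eta/4}$.

*Proof.* Put $L=c+\log J$, $n^-=\theta^{-2}/L$ and $n^+=2(1-\eta)L/(V\theta^2)$. By (b) and Pinsker's inequality,
$$\mathbb P_\theta(\tau\le n^-)\le p+O(L^{-1/2}).$$
Under $\mathbb P_\theta$, the log likelihood ratio against $\mathbb P_*$ of the first $\lfloor n^+\rfloor$ steps has mean $(1-\eta+o(1))L$ and variance $O(L)$. It therefore exceeds $(1-\eta/2)L$ with probability $O(1/L)$. Consequently, if the asserted inequality fails at $s$ and $J$ is large,
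$$\mathbb P_*(n^-<\tau\le n^+)\ge\tfrac12\eta\,e^{-(1-\eta/2)L}.$$

A given finite value of $\tau$ lies in $(n^-,n^+]$ only for $s$ in an interval of length at most $K\log L$. The integral of the left side over $s$ is thus at most $Kp\log L$. So the exceptional set has measure at most
$$K\eta^{-1}p\,e^{(1-\eta/2)L}\log L\le2K\eta^{-1}J\,e^{-\eta L/2}\log L.$$
Since $L\ge\log J$, this is at most $J^{1-\eta/4}$ for large $J$.

**Theorem 1.2.** Let the family be regular and $\bar h=0$. For each $\eta\in(0,1)$ there are $J_0$ and $\kappa>0$ such that the following holds for every $\alpha\le\alpha_0$, every rule of level $\alpha$ on the family, and every $J\ge J_0$:
$$E_\theta N\ge(1-\eta)(1-\gamma)\Lambda^*$$
for all $s\in[J,2J]$ outside a set of measure at most $J^{1-\kappa}$.

*Proof.* Let $\theta\to0$ under the hypothesis $F_0=F_j$. The law of the first $n$ steps tends in total variation to their law under $\mathbb P_*$. Hence
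$$\mathbb P_*(N\le n,\ \text{decision}\ne\Pi_j)\le\alpha$$
for all $j$ and $n$. Summing over $j$ gives $\mathbb P_*(N<\infty)\le\gamma\le2e^{-a}$.

Apply Lemma 1.4 with $\tau=N$, $c=a$, $p=\gamma$ and a small $\eta'$. Outside its exceptional set,
$$E_\theta N\ge(1-\gamma-\eta')(1-\eta')\frac{2(a+\log J)}{V\theta^2}.$$
Since $1-\gamma\ge1-2\alpha_0$ and $b\le\log J+\log2$, this settles the case in which the second term of (1.13) is the larger.

In the other case $a\ge b/K$, so $a$ is large. Choose $j$ with $|h_j-h_i|=d$. Give both $\Pi_0$ and $\Pi_j$ the parameter $\theta h^*$, where $h^*$ is near $(h_i+h_j)/2$ and differs from all the $h_l$. Leave the other populations unchanged.

The decision $\Pi_i$ has probability at least $1-\alpha$ under $\mathbb P_\theta$ and at most $\alpha$ under the new law. By (b), the Kullback–Leibler information per step is at most $(1+\eta')\theta^2d^2/4$. Wald's lower bound for the expected sample size now gives
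$$(1+\eta')\tfrac14\theta^2d^2\,E_\theta N\ge(1-2\alpha)\log\frac{1-\alpha}\alpha.$$
The right side is asymptotic to $a$, which completes the proof.

**Remark.** For a fixed $\alpha$ only the first part of the proof is needed. It uses only that the upper limits of the PMC's, as $\theta\to0$, are at most $\alpha$.

A common way of rejecting hypotheses sequentially is by betting. We say that a rule is of *martingale type* if there are nonnegative processes $M^1,\dots,M^k$, with $M_0^j\le1$, satisfying two conditions:

1. $M^j$ is a supermartingale in the filtration of the data whenever all the populations belong to the family and $F_0=F_j$. Coincident populations are allowed.
2. The rule decides $\Pi_i$ only after every $M^j$ with $j\ne i$ has reached $1/\alpha$.

Ramdas, Ruf, Larsson and Koolen (2022) showed that supermartingales are inadequate for testing exchangeability. Here they pay the sum of two costs, where Corollary 1.1 pays less.

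**Proposition 1.3.** Let the family be regular and $\bar h=0$. Fix $\lambda>0$ and $\eta\in(0,1)$, and put $\alpha=J^{-\lambda}$. There is a $\kappa>0$ such that, for large $J$, every rule of martingale type satisfies
$$E_\theta N\ge(1-\eta)\,\theta^{-2}\Big(\frac{4a}{d^2}+\frac{2b}V\Big)$$
for all $s\in[J,2J]$ outside a set of measure at most $J^{1-\kappa}$.

*Proof.* Choose $j$ with $|h_j-h_i|=d$. Let $\tau$ and $\tau'$ be the first times at which $M^j$ reaches $\log J$ and $1/\alpha$, respectively. For large $J$, $\tau\le\tau'$. For a small $\eta'$ put
$$t_1=\Big\lfloor\frac{2(1-\eta')\log J}{V\theta^2}\Big\rfloor,\qquad t_2=\Big\lfloor\frac{4(1-\eta')a}{d^2\theta^2}\Big\rfloor.$$
The maximal inequality gives $\mathbb P_*(\tau<\infty)\le1/\log J$. By Lemma 1.4 with $c=0$, we have $\mathbb P_\theta(\tau\le t_1)\le2\eta'$ outside the exceptional set.

Let $\mathbb Q$ agree with $\mathbb P_\theta$ for the first $t_1$ steps, and afterwards give $\Pi_0$ and $\Pi_j$ the common parameter $\theta(h_i+h_j)/2$. By (b), the earlier law of a step is absolutely continuous with respect to the later one. Thus $M^j$ is a $\mathbb Q$-supermartingale from time $t_1$ on, and
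$$\mathbb Q(\tau>t_1,\ \tau'<\infty)\le\alpha\log J.$$

With $\mathbb P_\theta$-probability tending to one, the log likelihood ratio of $\mathbb P_\theta$ to $\mathbb Q$ at time $t_1+t_2$ is at most $(1-\eta'/2)a$. Hence
$$\mathbb P_\theta(\tau>t_1,\ \tau'\le t_1+t_2)\le o(1)+\alpha^{\eta'/2}\log J\to0.$$
Finally, $N\ge\tau'$ unless the rule errs, which has probability at most $\alpha$. Taking $\eta'$ small completes the proof.

## 1.5 Two examples.

### 1.5.1 Multivariate normal populations.

The family $N_p(\mu+\beta,\Sigma)$ is regular, and $|\cdot|$ is the Mahalanobis norm. For $k=2$ we have $D=\theta d$ and $V=\frac23d^2$, so $(1-\gamma)\Lambda^*$ is asymptotic to (1.1).

The modified rank rule has level $\alpha$ for all means and covariance matrices. For each fixed $\mu$, $\Sigma$ and direction, it attains (1.1) within any prescribed factor $1+\eta$ as $D\to0$. By Theorem 1.2, no rule does better at more than a vanishing fraction of the scales when the three means contract to a fixed centroid. This holds even if $\Sigma$ is known.

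By the remark after that theorem, no rule whose PMC's are asymptotically at most $\alpha<\frac12$ can have $EN=O(D^{-2})$. This excludes every repair of Srivastava's rule which retains its intended sample size.

When $a=3b$, our rule needs $12b/D^2$ steps to first order. By Proposition 1.3, a rule of martingale type needs at least $15b/D^2$ at most scales.

For three populations at mutual distance $D$ we have $V=\frac54d^2$, and
$$\Lambda^*\sim D^{-2}\max\{4a,\ \tfrac85(a+b)\}.$$
For fixed $\alpha$, the four samples together contain at most $(6.4+o(1))\,b/D^2$ observations on average. With two populations, the three samples require $(9(1-2\alpha)-o(1))\,b/D^2$ at most scales. For $\alpha\le0.1$, the problem with the extra competitor is therefore the cheaper one. The third population helps to reveal how small the distances are.

### 1.5.2 Lehmann's discrepancy.

Let $k=2$ and $\Delta=\int(F_1-F_2)^2\,d(F_1+F_2)/2$. Since $\int(F_1-F_2)^2\,d(F_1-F_2)=0$, we have $\Delta=\|G_1-G_2\|^2$. Also $\sum_l\|G_l\|_R^2=\frac23\|G_1-G_2\|_R^2$. Apply Theorem 1.1 and (1.5), and let $R\to\infty$. This gives
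$$EN\le\frac{1+o(1)}{\pi^2\Delta}\max\Big\{4a,\ 3\Big(a+\log\log\frac1\Delta\Big)\Big\}\qquad(\Delta\to0), \tag{1.14}$$
uniformly over all pairs of continuous distributions and all $\alpha\le\alpha_0$.

The densities $1+\beta\sqrt2\cos\pi x$ on $[0,1]$ form a regular family with unit information and $\Delta=(\beta_1-\beta_2)^2/\pi^2$. By Theorem 1.2, the right side of (1.14) cannot be lowered beyond the factor $1-2\alpha$, which the modified rule approaches.

## 1.6 Closing remark

All populations have been sampled equally often, as in the source thesis. For $k\ge3$ the sharp constant is obtained only when the distances to the wrong populations are of the same order; otherwise we have only Proposition 1.2. The control of the PMC's holds in every case, but the sharp results on the sample size are first-order asymptotic ones.

## APPENDIX

### DERIVATION OF THE BOUND FOR $S_m$

We prove Lemma 1.3. If $a>b^2$, it follows from $S_m\le m+1$ and (1.12). So assume $a\le b^2$. Then $\log m\le Kb$, and $\rho_r\le\rho_m\le Kb$ for $r\le m$.

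Successive values of $r/\log(r+2)$ up to stage $m$ differ by at least $1/(Kb)$. Hence at most $Kb\log b$ stages $r\le m$ fail to satisfy
$$b^{10}\le n_r\le\sigma^{-2}b^{-3}, \tag{A.1}$$
and each of them adds at most one to $S_m$. Over the stages satisfying (A.1), we have $\sum n_r\le K\sigma^{-2}b^{-2}$.

Fix such a stage, and write $n=n_r$ and $\rho=\rho_r$. With $\zeta_l=\hat F_l-F_l-(\hat H-H)$,
$$\hat G_l=G_l\circ q+(\zeta_l\circ q-\zeta_l)+\zeta_l.$$
Let $A_1^2,A_2^2,A_3^2$ be the values of $n\sum_l\|\cdot\|_\rho^2$ for these three terms. By (1.8),
$$\sqrt{2B_r}\le A_1+A_2+A_3. \tag{A.2}$$

*The first term.* We have $\|G_l\circ q\|^2\le\int G_l^2\,d\hat H$, and the right side has mean $\|G_l\|^2$. By (1.5) and Markov's inequality,
$$\Pr(A_1>1)\le n\rho\sigma^2\le Kb\,n\sigma^2.$$

*The second term.* By (1.6), $\sup|q(x)-x|\le n^{-2/5}$ except with probability $K/n$. An interval of length at most $3n^{-2/5}$ has $F_l$-measure at most $Kn^{-2/5}$. By Bernstein's inequality, its empirical measure differs from its true measure by more than $n^{-3/5}$ with probability at most $2\exp(-n^{1/5}/K)$.

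Take the union over such intervals with endpoints at multiples of $1/n$, and use monotonicity between these points. We get $\max_l\sup|\zeta_l\circ q-\zeta_l|\le Kn^{-3/5}$, except with probability $K/n$. On this event $A_2\le K\rho^{1/2}n^{-1/10}\le Kb^{-1/2}$. So, for large $b$,
$$\Pr(A_2>1)\le K/n.$$

Put $p_r=\Pr(A_1>1)+\Pr(A_2>1)$. The sum of the $p_r$ over the stages satisfying (A.1) is bounded.

*The third term.* We use the inequality of Bousquet (2002) in the following form. Let $\xi_1,\dots,\xi_n$ be independent, identically distributed, centered vectors in a separable Hilbert space, with norms at most $c$. Let $v$ bound the variance of every linear functional of $\xi_1$ of norm at most one, and let $Z$ be the norm of $\sum\xi_t$. Then, for $x\ge0$,
$$\Pr\big(Z>EZ+\sqrt{2x(nv+2cEZ)}+cx/3\big)\le e^{-x}.$$

Let $\xi_t$ have components $1\{X_{lt}\le\cdot\}-F_l$, for $l=0,\dots,k$, each measured in $\|\cdot\|_\rho$. Centering over $l$ is an orthogonal projection, so $A_3\le Z/\sqrt n$. By (1.5) we may take $c^2=(k+1)\rho$, and then $EZ\le c\sqrt n$.

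By (1.3), a functional of norm at most one takes the value $\sum_l\{f_l(X_{lt})-Ef_l(X_{lt})\}$, where
$$\sum_l\big(\|f_l\|^2+\rho^{-1}\|f_l'\|^2\big)\le1.$$
Its summands are independent. Integration by parts gives
$$\int f_l^2\,dF_l\le\|f_l\|^2+2\sup|G_l|\,\|f_l\|\,\|f_l'\|\le\big(1+\sqrt\rho\,\sup|G_l|\big)\big(\|f_l\|^2+\rho^{-1}\|f_l'\|^2\big).$$
By (1.2), we may therefore take $v=1+o(1)$.

Since $n\ge b^{10}$, it follows for $0\le x\le\log r$ that
$$A_3\le(1+o(1))\sqrt{2x}+K\sqrt\rho$$
except with probability $e^{-x}$. The $o(1)$ is uniform over the stages satisfying (A.1).

Now fix $\kappa>0$. By (A.2), eventually
$$\Pr\{B_r>(1+\kappa)x+K_\kappa\rho_m\}\le e^{-x}+p_r\qquad(0\le x\le\log r).$$
Hence $\Pr(B_r>y)\le p_r+e^{K_\kappa\rho_m}m^\kappa e^{-y}$ for $0\le y\le\log r$. Consequently
$$Eu_r=\frac1r\Big\{1+\int_0^{\log r}e^y\Pr(B_r>y)\,dy\Big\}\le p_r+\frac{1+e^{K_\kappa\rho_m}m^\kappa\log m}{r}.$$
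Summing over $r$ gives $\log ES_m\le\kappa\log m+o(a+b)$. Since $\kappa$ is arbitrary and $S_m\ge1$, Markov's inequality proves Lemma 1.3.
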